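# The discrete Picard condition for Gaussian and Laplace kernels on uniform grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretized first kind integral equation is commonly assumed to inherit the Picard condition from the continuous one. We determine how much is inherited for a class of kernels that includes the Gaussian and Laplace kernels on bounded intervals. The data are exact, and the Galerkin method is used with $n$ piecewise constant functions on a uniform grid. The answer depends on the solution $f\in L^2(-1,1)$ only through the smallest $r$ such that $f$ is constant on $(-1,-r)$ and on $(r,1)$. Suppose that a fraction $\theta\in(0,1]$ of the SVD components is kept. If $\theta^2+r^2<1$, the truncated SVD solutions and the corresponding Tikhonov solutions converge to $f$. If $\theta^2+r^2>1$, their norms grow exponentially along a subsequence, and we find the exact rate. In particular, the discrete Picard coefficients escape exponential growth only if $f$ is constant on each half of the interval.

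**AMS subject classification:** 65R30, 65F22, 41A10.

**Keywords:** Discrete Picard condition, truncated SVD, Tikhonov regularization, Galerkin method, Runge phenomenon.

## 1. Introduction

We study the linear systems $Ax=b$ of order $n$ that are obtained by discretizing the integral equation

$$\int_{-1}^1K(s,t)f(t)\,dt=g(s),\qquad -1\le s\le 1. \tag{1}$$

We assume that (1) has a square integrable solution $f$, i.e., that $g$ satisfies the Picard condition, and that $b$ is free of errors. If $A=\sum\sigma_iu_iv_i^T$ is the singular value decomposition (SVD), we call

$$\xi_i=u_i^Tb/\sigma_i,\qquad i=1,\dots,n,$$

the *Picard coefficients*. Hansen [5,6] showed that truncated SVD (TSVD) and Tikhonov regularization work well when these coefficients decay on average, and called this the discrete Picard condition. He also remarked [5, Section 3] that it follows from the continuous condition when (1) is discretized with orthonormal basis functions, because the SVD then approximates the singular value expansion [4,16]. That argument controls $\xi_i$ for fixed $i$ as $n\to\infty$. Our question is the following: *for a given $f$, how many of the $n$ coefficients inherit the Picard condition, and how large are the others?*

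Inheritance from a matrix problem to its Krylov projections was proved by Gazzola & Novati [3]. For the passage from an operator to a matrix, it is known that specially chosen operators or subspaces can make the discrete solutions diverge [18,19]. Abstract convergence criteria are surveyed and extended by Kindermann [10]. On equispaced grids there are sharp instability theorems for polynomials [2,15], for approximation of analytic functions [1,13] and for quadrature [8], and there is a Runge phenomenon for Gaussian interpolation [12]. The instability theorems concern the worst case, where the bad function may change with $n$. To our knowledge, none of this work gives the behavior of an arbitrary fixed solution of (1).

We answer the question for the discretization used in [5, Section 6], namely the Galerkin method with piecewise constants on a uniform grid, and for the kernels

$$K(s,t)=\alpha(s)\,a(t)\,e^{\gamma st}. \tag{2}$$

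Here $\gamma\neq0$ is real, $\alpha$ is continuous and positive, and $a$ is an entire function without zeros that is positive on $[-1,1]$. After affine changes of variables, this covers the Gaussian kernel of the stellar parallax example in [5] and the Laplace kernel $e^{-st}$, on any bounded intervals.

Let $r$ be the smallest number such that $f$ is constant on $(-1,-r)$ and on $(r,1)$, and let $x_k$ be the TSVD solution with $k/n\to\theta\in(0,1]$. We show that $x_k\to f$ if $\theta^2+r^2<1$, and that for every $f\ne0$

$$\limsup_{n\to\infty}\frac1n\log\|x_k\|=\Psi(\theta,r)\equiv\iint_{\substack{0<\tau<\theta,\ 0<t<r\\ \tau^2+t^2>1}}\frac{d\tau\,dt}{\sqrt{\tau^2+t^2-1}}. \tag{3}$$

Thus the inherited fraction of the coefficients is $\sqrt{1-r^2}$, and the smoothness of $f$ plays no role. The same results hold for Tikhonov regularization. The circle $\theta^2+r^2=1$ is known from Rakhmanov's work on polynomials bounded on a grid [14,15], and our upper bounds adapt his ideas. The main new point is the lower bound in (3): every single $f$ attains the worst-case rate permitted by its $r$.

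Section 2 fixes the notation, and Section 3 contains estimates for polynomials. We prove convergence and the upper bound in Section 4, and the lower bound in Section 5. Section 6 gives three examples.

## 2. The discrete problem and its regularized solutions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the real space $L^2(-1,1)$, and we use $K$ also for the integral operator. By (2),

$$Kw(s)=\alpha(s)\sum_{j=0}^\infty\frac{(\gamma s)^j}{j!}\,(w,a\,t^j). \tag{4}$$

In particular, $K$ is injective.

Let $h=2/n$. The *nodes* are $t_j=-1+jh$, $0\le j\le n$, and the *cells* are $I_j=[t_{j-1},t_j]$. Let $S_n$ be the space of functions that are constant on each cell, and let $P$ be the orthogonal projection onto $S_n$. We identify $S_n$ with $\mathbb R^n$ through the orthonormal basis $h^{-1/2}1_{I_j}$. Then $A=PK|_{S_n}$ and $b=PKf$. The matrix $A$ is nonsingular, as we shall see in the proof of Lemma 4.3. The unregularized, TSVD and Tikhonov solutions are

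$$x_o=\sum_{i=1}^n\xi_iv_i,\qquad x_k=\sum_{i=1}^k\xi_iv_i,\qquad x_\lambda=\sum_{i=1}^n\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}\,\xi_iv_i .$$

**Definition 2.1.** *Let $0<\theta\le1$. A sequence of solutions $x^{(n)}$ has level $\theta$ if either $x^{(n)}=x_k$ with $k/n\to\theta$, or $x^{(n)}=x_\lambda$ with $\lambda=n^{-\theta n+o(n)}$.*

The sequence $x_o$ has level 1. For $\theta<1$, Lemma 4.1(c) shows that the usual pairing $\lambda=\sigma_k$ gives both methods the same level.

**Definition 2.2.** *The radius $r=r(f)$ is the smallest $r\in[0,1]$ such that $f$ is almost everywhere constant on each of the intervals $(-1,-r)$ and $(r,1)$.*

The function $\Psi$ in (3) is continuous and symmetric on $[0,1]^2$, and nondecreasing in each variable. It is positive exactly when $\theta^2+r^2>1$, and

$$\Psi(1,r)=\int_0^r\operatorname{artanh}t\,dt=\tfrac12(1+r)\log(1+r)+\tfrac12(1-r)\log(1-r). \tag{5}$$

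Throughout, $C$ and $c$ are positive constants independent of $n$. A sequence is *negligible* if it is $O(e^{-Mn})$ for every $M$. We let $\mathcal P_m$ denote the polynomials of degree less than $m$, and $\|\cdot\|_\infty$ the maximum norm on $[-1,1]$. For $p\in\mathcal P_m$ with $m$ an integer, we use the standard facts that $\|p\|_\infty\le m\|p\|$ and that the moduli of the coefficients of $p$ sum to at most $C^m\|p\|_\infty$.

## 3. Polynomials and their cell averages

Let $G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. For $0<\vartheta\le1$ put

$$\Phi_\vartheta(z)=\int_0^\vartheta G\big(z/\sqrt{1-\tau^2}\big)\,d\tau\ \ge 0 .$$

The arcsine distribution on $[-d,d]$ integrates $\log|z-t|$ to $G(z/d)+\log(d/2)$. Superposing these distributions with $d=\sqrt{1-\tau^2}$, as in [11], we obtain

$$\Phi_\vartheta(z)=\int\log|z-t|\,d\mu_\vartheta(t)-\ell_\vartheta,\qquad \frac{d\mu_\vartheta}{dt}=\frac1\pi\arcsin\min\Big\{1,\frac{\vartheta}{\sqrt{1-t^2}}\Big\},$$

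where $\ell_\vartheta$ is a constant. This is Rakhmanov's constrained equilibrium measure on $[-1,1]$ [14]. Its mass is $\vartheta$. Its density is at most $\frac12$, with equality for $|t|\ge\sqrt{1-\vartheta^2}$. We need three properties:

$$\Phi_\vartheta(t)=\Psi(\vartheta,|t|)\quad\text{for }-1\le t\le1, \tag{6a}$$

$$|\Phi_\vartheta(z)-\Phi_\vartheta(z')|\le C\eta\log(1/\eta)\quad\text{for }|z-z'|\le\eta\le\tfrac12, \tag{6b}$$

$$\Phi_\vartheta(t+iy)\le|y|\arcsin\big(\vartheta/\sqrt{1-t^2}\big)\quad\text{for }\vartheta^2+t^2<1. \tag{6c}$$

The first follows from $G(r/d)=\int_d^r(t^2-d^2)^{-1/2}dt$ for $r\ge d$. The second holds because the density is bounded. For the third, write $t+iy=\cos(\phi+iG)$ with $G=G(t+iy)$. Then $|\cos\phi|\le|t|$, so $|y|=|\sin\phi|\sinh G\ge\sqrt{1-t^2}\,G$. Rescaling and integrating over $\tau$ gives (6c).

Call the cell $I_j$ *selected* if $\lfloor n\mu_\vartheta[-1,t_j]\rfloor>\lfloor n\mu_\vartheta[-1,t_{j-1}]\rfloor$. Since $n\mu_\vartheta(I_j)\le1$, there are exactly $m=\lfloor\vartheta n\rfloor$ selected cells. We denote them $B_1,\dots,B_m$ from left to right. Every cell contained in $\{|t|\ge\sqrt{1-\vartheta^2}\}$ is selected.

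We shall use the following count twice. Suppose that a finite family of points $y$ has at most $C(1+n\varepsilon)$ members in any disc of radius $\varepsilon$. If $z$ has distance at least $n^{-3}$ from all of them and $\delta\le1$, then

$$\sum_y\log^+\frac{\delta}{|z-y|}=\int_0^\delta\#\{y:|z-y|<\varepsilon\}\,\frac{d\varepsilon}{\varepsilon}\le C(\delta n+3\log n). \tag{7}$$

**Lemma 3.1.** *Let $y_l\in B_l$ and $Q(z)=e^{-n\ell_\vartheta}\prod_l(z-y_l)$, where the product runs over all $l$ or over all but one. Then $|Q(z)|\le e^{n\Phi_\vartheta(z)+o(n)}$. If $z$ has distance at least $n^{-3}$ from the zeros of $Q$, then $|Q(z)|=e^{n\Phi_\vartheta(z)+o(n)}$. Both estimates are uniform in the $y_l$ and for $z$ in a compact set.*

**Proof.** The distribution functions of $n^{-1}\sum\delta_{y_l}$ and $\mu_\vartheta$ differ by $O(1/n)$. For fixed $\delta$, the function $\log\max\{|z-t|,\delta\}$ is Lipschitz in $t$, uniformly in $z$. Its integrals against the two measures therefore differ by $o(1)$. Removing the cutoff $\delta$ changes the integral against $\mu_\vartheta$ by $O(\delta)$. It can only decrease the other integral, and under the distance condition the decrease is at most $C\delta+o(1)$, by (7). Now let $\delta\to0$. □

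For $y=(y_1,\dots,y_m)$, let $\Delta(y)=\prod_{i<l}(y_l-y_i)$, and let $y^{j,z}$ denote $y$ with $y_j$ replaced by $z$.

**Lemma 3.2.** *Let $\omega$ be continuous and positive on $[-1,1]$, and let $m=\lfloor\vartheta n\rfloor$. Uniformly for $z$ in a compact set, $y_l\in B_l$, $1\le j\le m$ and $p\in\mathcal P_m$,*

$$|\Delta(y^{j,z})|\le e^{n\Phi_\vartheta(z)+o(n)}\int_{B_j}\Delta(y)\,\omega(y_j)\,dy_j, \tag{8a}$$

$$|p(z)|\le e^{n\Phi_\vartheta(z)+o(n)}\,\|P(\omega p)\|. \tag{8b}$$

**Proof.** After the common factors are cancelled, (8a) compares $|Q(z)|$ with $\int_{B_j}|Q|\,\omega$, where $Q$ omits the index $j$. On the middle third of $B_j$ we have $|Q|\ge e^{-o(n)}$, by Lemma 3.1 and $\Phi_\vartheta\ge0$. The upper bound in Lemma 3.1 now gives (8a).

Lagrange's formula reads $p(z)\Delta(y)=\sum_jp(y_j)\Delta(y^{j,z})$. Multiply it by $\prod_l\omega(y_l)$ and integrate over $B_1\times\dots\times B_m$, where $\Delta\ge0$. By (8a),

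$$|p(z)|\le e^{n\Phi_\vartheta(z)+o(n)}\sum_j\Big|\int_{B_j}\omega p\Big|.$$

The sum is at most $\sqrt2\,\|P(\omega p)\|$. □

Inside the circle, the factor $e^{o(n)}$ can be removed. The next lemma is an $L^2$ analogue of [15, Theorem 1] for cell averages. Its proof uses a sampling formula with a Gaussian multiplier, cf. [17].

**Lemma 3.3.** *If $\rho>0$ and $\vartheta^2+\rho^2<1$, then $\|ap\|_{L^2(-\rho,\rho)}\le C\|P(ap)\|$ for all large $n$ and all $p\in\mathcal P_{\lfloor\vartheta n\rfloor}$.*

**Proof.** Let $\varphi=ap$ with $\|P\varphi\|=1$, and let $\bar\varphi_l$ be its average over $I_l$. Choose $d>0$ with $\vartheta^2+(\rho+3d)^2<1$. By (8b) and (6c), there is an $\varepsilon>0$ such that

$$|\varphi(\zeta)|\le e^{(\pi/2-3\varepsilon)n|\operatorname{Im}\zeta|+o(n)}\qquad\text{for }|\operatorname{Re}\zeta|\le\rho+3d,\quad|\operatorname{Im}\zeta|\le\varepsilon .$$

Let $I_i$ meet $[-\rho,\rho]$. The primitive $Z(\zeta)=\int_{t_i}^\zeta\varphi$ obeys the same bound. For $|z-t_i|\le2h$, with $z$ not a node, consider

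$$\frac{Z(\zeta)\,\psi((\zeta-z)/h)\,e^{-n(\zeta-z)^2}}{(\zeta-z)\,\sin(\pi(\zeta-t_i)/h)},\qquad\psi(v)=\Big(\frac{\sin\varepsilon v}{\varepsilon v}\Big)^2 .$$

We integrate this function of $\zeta$ around a rectangle containing $t_i$. Its horizontal sides lie on $\operatorname{Im}\zeta=\pm\varepsilon$, and its vertical sides pass through cell midpoints at distances between $d$ and $2d$ from $t_i$. On the contour, the sine has modulus at least $\frac13e^{\pi n|\operatorname{Im}\zeta|/2}$, and

$$|\psi((\zeta-z)/h)|\le Ce^{\varepsilon n|\operatorname{Im}\zeta|},\qquad|e^{-n(\zeta-z)^2}|\le Ce^{\varepsilon n|\operatorname{Im}\zeta|-n(\operatorname{Re}\zeta-t_i)^2}.$$

The integrand is therefore at most $\exp(-\varepsilon n|\operatorname{Im}\zeta|-n(\operatorname{Re}\zeta-t_i)^2+o(n))$, and the integral is $O(e^{-cn})$.

The poles are $z$ and the enclosed nodes. Apply the residue theorem and multiply by the bounded factor $\sin(\pi(z-t_i)/h)$. Since $|Z(t_j)|$ is at most $h\sum|\bar\varphi_l|$, summed over the cells between $t_i$ and $t_j$, we obtain

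$$|Z(z)|\le C\sum_j\frac{|Z(t_j)|}{(1+|j-i|)^3}+Ce^{-cn}\le Ch\sum_l\frac{|\bar\varphi_l|}{(1+|l-i|)^2}+Ce^{-cn}.$$

By Cauchy's estimate, $\max_{I_i}|\varphi|$ is at most $h^{-1}$ times the right-hand side. Young's convolution inequality and $h\sum\bar\varphi_l^2=1$ complete the proof. □

## 4. Convergence and upper bounds

We first show that a very small residual is essentially the same thing as orthogonality to polynomials.

**Lemma 4.1.** *Let $0<\theta\le1$.*

*(a) If $w$ is orthogonal to $a\mathcal P_{\lfloor\theta n\rfloor}$, then $\|Kw\|\le n^{-\theta n+o(n)}\|w\|$.*

*(b) Let $\|w_n\|\le C^n$ and $\|PKw_n\|\le n^{-\theta n+o(n)}$, and let $\vartheta<\theta$. Then $(w_n,p)$ is negligible, uniformly for $p\in\mathcal P_{\vartheta n}$ with $\|p\|_\infty\le1$.*

*(c) If $k/n\to\theta$, then $\sigma_k\le n^{-\theta n+o(n)}$. If moreover $\theta<1$, then $\sigma_k=n^{-\theta n+o(n)}$.*

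**Proof.** The terms with $j\ge m$ in (4) define an operator of norm at most $C^m/m!$, and the other terms define one of rank at most $m$. This gives (a) and the upper bound in (c).

Write the sum of the first $n$ terms of (4) as $\alpha q$ with $q\in\mathcal P_n$. Then $\|P(\alpha q)\|\le\|PKw\|+C^n\|w\|/n!$. By (8b) with $\vartheta=1$, the coefficients of $q$ are at most $C^n\|P(\alpha q)\|$ in modulus. Hence

$$|(w,a\,t^j)|\le C^n\,j!\,\big(\|PKw\|+\|w\|/n!\big),\qquad j<n. \tag{9}$$

For (b), fix $\vartheta<\vartheta'<\theta$. By (9), $(w_n,a\,t^j)$ is negligible, uniformly for $j\le\vartheta'n$. Let $\tilde q$ be the Taylor polynomial of the entire function $1/a$ of degree $\lfloor(\vartheta'-\vartheta)n\rfloor$. Then $\|1-a\tilde q\|_\infty$ is negligible, and (b) follows from $p=a\,p\tilde q+p(1-a\tilde q)$.

For the lower bound in (c), let $w=P(ap)$ with $p\in\mathcal P_k$. By (8b), $\|p\|_\infty\le C^n\|w\|$, so these $w$ form a $k$-dimensional subspace of $S_n$. By (9),

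$$\|w\|^2=(w,ap)\le C^nk!\,\|w\|\,\big(\|Aw\|+\|w\|/n!\big).$$

If $\theta<1$, then $C^nk!/n!\to0$. Thus $\|Aw\|\ge\|w\|/(2C^nk!)$ for large $n$, and the minimax principle gives the claim. □

**Lemma 4.2.** *Let $0<\vartheta,\rho\le1$. For every $f_0\in L^2$ that vanishes outside $[-\rho,\rho]$, there is an $\tilde x\in S_n$ with*

$$\|\tilde x\|\le M_n\|f_0\|,\qquad\|K(f_0-\tilde x)\|\le n^{-\vartheta n+o(n)}\|f_0\|,$$

*uniformly in $f_0$. Here $M_n\le e^{n\Psi(\vartheta,\rho)+o(n)}$, and $M_n=O(1)$ if $\vartheta^2+\rho^2<1$.*

**Proof.** Consider the functional $P(ap)\mapsto(f_0,ap)$, for $p\in\mathcal P_{\lfloor\vartheta n\rfloor}$. By (8b), (6a) and Lemma 3.3, it is well defined and has norm at most $M_n\|f_0\|$, with $M_n$ as stated. Let $\tilde x$ be its Riesz representer. Then $f_0-\tilde x$ is orthogonal to all these $ap$, and Lemma 4.1(a) applies. □

Now consider a sequence of level $\theta$. Write $x^{(n)}=A^\#b$, where $A^\#$ is the regularized inverse, and put

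$$R=A^\#PK,\qquad N=I-A^\#A .$$

Then $x^{(n)}=Rf$. The SVD shows that $A^\#A$, $N$ and $I-AA^\#$ are symmetric with norm at most 1. For TSVD, $\|AN\|=\sigma_{k+1}$ (with $\sigma_{n+1}=0$) and $\|A^\#\|=1/\sigma_k$. For Tikhonov regularization, $\|AN\|\le\lambda/2$ and $\|A^\#\|\le1/(2\lambda)$. In both cases

$$\|AN\|\le n^{-\theta n+o(n)},\qquad\text{and}\qquad\|A^\#\|\le n^{\theta n+o(n)}\ \text{ if }\theta<1. \tag{10}$$

Take $\tilde x$ from Lemma 4.2 with $f_0=f$ and $\vartheta=\rho=1$. Since $b-Ax^{(n)}=(I-AA^\#)PK(f-\tilde x)+AN\tilde x$, the residual satisfies

$$\|b-Ax^{(n)}\|\le n^{-\theta n+o(n)}. \tag{11}$$

**Lemma 4.3.** *Let $0<\rho\le1$. Uniformly for $f_0$ vanishing outside $[-\rho,\rho]$, we have $\|Rf_0\|\le e^{n\Psi(\theta,\rho)+o(n)}\|f_0\|$. If $\theta^2+\rho^2<1$, then $\|Rf_0\|\le C\|f_0\|$.*

**Proof.** Let first $\theta<1$. For $\vartheta\in(\theta,1)$, Lemma 4.2 and (10) give

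$$\|Rf_0\|\le\|A^\#A\tilde x\|+\|A^\#\|\,\|K(f_0-\tilde x)\|\le(M_n+o(1))\|f_0\|.$$

Both claims follow by taking $\vartheta$ close to $\theta$.

For $\theta=1$, the filter factors are at most 1, so it suffices to bound the solution $x=\sum c_j1_{I_j}$ of $Ax=PKf_0$. The continuous function $K(f_0-x)$ has average zero on each cell $I_i$, so it vanishes at an interior point $s_i$ of that cell. Hence

$$\sum_jc_j\int_{I_j}a(t)e^{\gamma s_it}\,dt=\int f_0(t)a(t)e^{\gamma s_it}\,dt,\qquad i=1,\dots,n. \tag{12}$$

We use the Harish-Chandra–Itzykson–Zuber formula [7,9], which was applied to exponential interpolation by Yarotsky [21]. With $dU$ the Haar probability measure on the unitary group of order $n$, it states that

$$\det[e^{\gamma s_iy_j}]=\frac{\gamma^{n(n-1)/2}\Delta(s)}{\prod_{j<n}j!}\,\Delta(y)H(y),\qquad H(y)=\int\exp\Big(\gamma\sum_{i,j}s_iy_j|U_{ij}|^2\Big)dU .$$

The determinant of (12) is thus a nonzero multiple of

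$$D=\int_{I_1\times\dots\times I_n}\Delta(y)H(y)\prod_la(y_l)\,dy_l>0 .$$

Taking $f_0=0$, we see that $A$ is nonsingular. By Cramer's rule, $c_j=\int f_0\,aL_j$, where

$$L_j(t)=\frac1D\int\Delta(y^{j,t})H(y^{j,t})\prod_{l\ne j}a(y_l)\,dy_l .$$

Since $\sum_i|U_{ij}|^2=1$, moving one $y_j$ within $[-1,1]$ changes $H$ by a factor of at most $e^{2|\gamma|}$. For $\vartheta=1$ all cells are selected, so (8a) gives $|L_j(t)|\le e^{n\Phi_1(t)+o(n)}$. The claim now follows from (6a). □

**Theorem 4.4.** *Let $K$ have the form (2), let $f\in L^2$ have radius $r$, and let $x^{(n)}$ have level $\theta$. Then*

$$\|x^{(n)}\|\le e^{n\Psi(\theta,r)+o(n)}. \tag{13a}$$

*If $\theta^2+r^2<1$, then $x^{(n)}\to f$. More precisely, for large $n$,*

$$\|x^{(n)}-f\|\le C\|f-Pf\|+\min_{p\in\mathcal P_{\theta n/2}}\|f-p\|+e^{-n}\|f\|. \tag{13b}$$

**Proof.** We have $x^{(n)}=R(f-Pf)+A^\#APf$, and $f-Pf$ vanishes outside $[-r-h,r+h]$. Lemma 4.3 gives (13a), on letting $\rho\downarrow r$ if $r<1$ and taking $\rho=1$ otherwise.

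For (13b), write

$$x^{(n)}-f=R(f-Pf)-(f-Pf)-NPf .$$

Choose $\rho>r$ with $\theta^2+\rho^2<1$. By Lemma 4.3, the first two terms have norm at most $C\|f-Pf\|$. Let $p$ be the minimizer in (13b), so that $\|p\|_\infty\le n\|f\|$. Then $\|NPf\|\le\|f-p\|+\|NPp\|$. For a suitable unit vector $v\in S_n$, we have $\|NPp\|=(p,Nv)$. By (10), Lemma 4.1(b) applies to $w_n=Nv$, so this term is negligible. □

For Lipschitz $f$, Jackson's theorem turns (13b) into an error of $O(1/n)$, which is the approximation order of piecewise constants. For comparison, the usual sufficient condition for stability is that $\|K(I-P)\|\,\|A^\#\|$ be bounded, cf. [10]. Here it requires $\sigma_k\ge c/n$, and so it allows only $k=O(\log n/\log\log n)$. When $r<1$, Theorem 4.4 allows $k$ proportional to $n$.

## 5. The growth of the Picard coefficients

We now show that (13a) is attained by every $f$. Some care is needed, because $f$ may itself be a step function on some of the grids.

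**Assumption 5.1.** *The order $n$ runs through a sequence $n_1<n_2<\cdots$ with $n_{i+1}\le Ln_i$ for some $L$, and at least one of the following holds:*

1. *consecutive terms of the sequence are coprime;*
2. *$f$ is continuous on $(-1,1)$.*

The sequence of all integers is admissible for every $f$, and repeated halving of the grid is admissible for continuous $f$. The next theorem applies to any method of solution.

**Theorem 5.2.** *Let $K$ have the form (2), let $f\in L^2$ have radius $r$, and let $0<\theta\le1$ with $\theta^2+r^2>1$. Under Assumption 5.1, any vectors $x^{(n)}\in S_n$ with $\|b-Ax^{(n)}\|\le n^{-\theta n+o(n)}$ satisfy*

$$\limsup\frac1n\log\|x^{(n)}\|\ge\Psi(\theta,r).$$

The proof compares consecutive rational approximants, as in the classical inverse theorems of approximation theory [20]. If the growth were slower, we would gain a factor $e^{-cn\sqrt\eta}$ at distance $\eta$ from the point $r$, and lose only $e^{Cn\eta\log(1/\eta)}$. This would force $f$ to be constant near $r$.

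**Proof.** Suppose that the conclusion fails. Then we can fix $\vartheta\in(0,\theta)$ with $\vartheta^2+r^2>1$ such that, with $\Phi=\Phi_\vartheta$,

$$\|x^{(n)}\|\le e^{n\Phi(r)}\quad\text{for all large $n$ in the sequence.}$$

Put $\varepsilon=(\theta-\vartheta)/2$. The class (2) is invariant under $t\mapsto-t$. By the minimality of $r$, we may therefore assume that $f$ is not constant on $(r-\eta,1)$ for any $\eta>0$.

Extend $f$ and $x^{(n)}$ by zero, and let $\nu_n$ be the distributional derivative of $x^{(n)}$. It is a measure on the nodes with total variation at most $2n\|x^{(n)}\|$. Define

$$F(z)=\int\frac{f(t)\,dt}{(z-t)^2},\qquad F_n(z)=\int\frac{x^{(n)}(t)\,dt}{(z-t)^2}=-\int\frac{d\nu_n(t)}{z-t}.$$

*Step 1: an estimate off the real axis.* We claim that for each nonreal $z$,

$$\limsup\frac1n\log|F(z)-F_n(z)|\le\Gamma(z)\equiv\Phi(r)-\Phi(z)-\varepsilon G(z/r). \tag{14}$$

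Let $Q$ be the polynomial of Lemma 3.1 whose zeros are the right endpoints of the selected cells. With $T_j$ the Chebyshev polynomials, put

$$W(z)=(z+1)\,Q(z)\,T_{\lfloor\varepsilon n\rfloor}(z/r).$$

Let $\beta=\sqrt{1-\vartheta^2}$, so that $\beta<r$. The polynomial $W$ vanishes at all nodes with $|t_j|\ge\beta+h$. At the other nodes, $\Phi(t_j)=o(1)$ and the Chebyshev factor has modulus at most 1. Hence $|W|\le e^{o(n)}$ at all nodes. On $[-r,r]$ we have $|W|\le e^{n\Phi(r)+o(n)}$, and by Markov's inequality the same bound holds for $W'$. Also $\|W\|_\infty\le C^n$.

Now integrate the identity

$$\frac{W(z)}{(z-t)^2}=\frac{d}{dt}\,\frac{W(t)}{z-t}+\frac{d}{dt}\,\frac{W(z)-W(t)}{z-t}$$

against $f-x^{(n)}$. The left-hand side gives $W(z)(F(z)-F_n(z))$. The right-hand side gives three contributions.

- The last term is a polynomial in $t$ of degree less than $(\vartheta+\varepsilon)n$ and maximum norm at most $C^n$. Its contribution is negligible, by Lemma 4.1(b) applied to its real and imaginary parts.
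- The first term, integrated against $x^{(n)}$, gives $-\int W(t)(z-t)^{-1}d\nu_n(t)$. This has modulus at most $e^{n\Phi(r)+o(n)}$.
- The first term, integrated against $f$, obeys the same bound. On $[-r,r]$ we use the bounds for $W$ and $W'$. On the two outer intervals $f$ is constant, so only $W(\pm r)$ and $W(\pm1)=0$ enter.

Since $|W(z)|=e^{n\Phi(z)+\varepsilon nG(z/r)+o(n)}$, this proves (14).

*Step 2: consecutive approximants are close near $r$.* In this step the constants are independent of the small number $\eta>0$. By (6b), $\Gamma\le C\eta\log(1/\eta)$ on the circle $|z-r|=\eta$. Since $G(1+\zeta)=\operatorname{Re}\sqrt{2\zeta}+O(|\zeta|)$, we also have $\Gamma\le-c\sqrt\eta$ on the right half of this circle. In particular,

$$F_n(z)\to F(z)\quad\text{for all nonreal $z$ near $r$ with }\operatorname{Re}z>r. \tag{15}$$

Let $n'$ be the successor of $n$ in the sequence, and let $D_n=F_n-F_{n'}$. This rational function has at most simple poles, located at the nodes of the two grids. Take $r\pm\eta$ irrational, so that no node lies on the circle. Let $\mathcal B_n$ be the finite Blaschke product for the disc $|z-r|<\eta$ with a simple zero at each node of the two grids inside the disc. Then $\mathcal B_nD_n$ is analytic on the closed disc, and $|\mathcal B_n|=1$ on the circle.

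For $|z-r|\le\eta/2$, the Poisson kernel lies between $\frac13$ and $3$. With $\chi(v)=\max\{3v,v/3\}$, subharmonicity gives

$$\frac1n\log|\mathcal B_n(z)D_n(z)|\le\frac1{2\pi}\int_0^{2\pi}\chi\Big(\frac1n\log|D_n(r+\eta e^{i\phi})|\Big)d\phi .$$

On the circle, $\frac1n\log|D_n(\zeta)|$ has the integrable majorant $C+\log(1/|\operatorname{Im}\zeta|)$. By (14), its upper limit is at most $\max\{\Gamma(\zeta),L\Gamma(\zeta)\}$. By Fatou's lemma, the upper limit of the right-hand side is therefore at most $C\eta\log(1/\eta)-c\sqrt\eta$.

The factor of $\mathcal B_n$ with zero $y$ has modulus at least $|z-y|/(2\eta)$. If $z$ has distance at least $n^{-3}$ from the nodes, (7) thus gives $\log(1/|\mathcal B_n(z)|)\le C(\eta n+\log n)$. We now fix $\eta$ so small that the term $-c\sqrt\eta$ dominates. Then there is a $\delta>0$ such that, for large $n$,

$$|D_n(z)|\le e^{-\delta n} \tag{16}$$

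whenever $|z-r|\le\eta/2$ and $z$ has distance at least $n^{-3}$ from the nodes of both grids.

*Step 3: $f$ is constant near $r$.* Let $\Omega$ be the disc $|z-r|<\eta/4$, and let $J=\Omega\cap\mathbb R$. Distinct nodes of the two grids are at least $2/(nn')$ apart. We may therefore use (16) on the circle of radius $n^{-3}$ around each node in $J$. The residue there has modulus at most $n^{-3}e^{-\delta n}$, so for large $n$

$$|\nu_n-\nu_{n'}|(J)\le e^{-\delta n}. \tag{17}$$

These bounds are summable. Hence the restrictions of $\nu_n$ to $J$ converge in total variation to a purely atomic measure $\nu$.

The functions $\tilde F_n(z)=F_n(z)+\int_J(z-t)^{-1}d\nu_n(t)$ are analytic in $\Omega$. By (16) and (17), $\tilde F_n-\tilde F_{n'}=O(n^3e^{-\delta n})$ outside the small discs around the nodes. By the maximum principle, this bound holds on every compact subset of $\Omega$ for large $n$. So $\tilde F_n$ converges locally uniformly to a function $\tilde F$ analytic in $\Omega$. By (15) and analytic continuation,

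$$F(z)+\int_J\frac{d\nu(t)}{z-t}=\tilde F(z),\qquad z\in\Omega\setminus\mathbb R .$$

The left-hand side is the Cauchy transform of the compactly supported distribution $\nu-f'$. Such a distribution is, up to a constant factor, the jump of its Cauchy transform across the real axis. Since $\tilde F$ has no jump, $f'=\nu$ on $J$.

If $n$ and $n'$ are always coprime, the two grids share no node in $(-1,1)$. Then (17) gives $|\nu_n|(J\cap(-1,1))\to0$. If instead $f$ is continuous, then $f'$ has no atoms in $J\cap(-1,1)$, whereas $\nu$ is purely atomic. In both cases $\nu$ vanishes on $J\cap(-1,1)$. Hence $f$ is constant on $(r-\eta/4,1)$, which is a contradiction. □

We can now state the main result.

**Theorem 5.3.** *Let $K$ have the form (2), let $0\ne f\in L^2$ have radius $r$, and let $x^{(n)}$ be TSVD or Tikhonov solutions of level $\theta\in(0,1]$. Under Assumption 5.1, and in particular when $n$ runs through all integers,*

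$$\limsup\frac1n\log\|x^{(n)}\|=\limsup\frac1n\log\max_{i\le\theta n}|\xi_i|=\Psi(\theta,r).$$

**Proof.** The upper bound for $\|x^{(n)}\|$ is (13a). If $\theta^2+r^2>1$, the lower bound follows from (11) and Theorem 5.2. Otherwise $\Psi(\theta,r)=0$, and $\|x^{(n)}\|$ stays away from zero because $Ax^{(n)}\to Kf\ne0$ by (11). The statement about the coefficients follows from $\max_{i\le k}|\xi_i|\le\|x_k\|\le\sqrt n\max_{i\le k}|\xi_i|$. □

Taking $\theta=1$ and using (5), we obtain:

**Corollary 5.4.** *For every kernel (2) and every nonzero $f\in L^2$ of radius $r$,*

$$\limsup_{n\to\infty}\|x_o\|^{1/n}=\limsup_{n\to\infty}\max_{i\le n}|\xi_i|^{1/n}=(1+r)^{(1+r)/2}(1-r)^{(1-r)/2},$$

*with the value 2 at $r=1$. Hence $\max_i|\xi_i|\le e^{o(n)}$ if and only if $f$ is constant on $(-1,0)$ and on $(0,1)$.*

**Remark.** For $r>0$, this rules out every form of the discrete Picard condition that keeps all $n$ coefficients bounded as $n\to\infty$. The ratio test in [5, Definition 3.3], read literally with a constant $C>1$, permits growth like $C^n$. What fails is the decay that the test is meant to express. On the circle $\theta^2+r^2=1$ we have proved subexponential growth, but we have not decided whether $x^{(n)}$ converges.

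## 6. Examples

The following examples use any kernel (2), such as the Gaussian. The numbers are values of $\Psi$, not results of computations.

First, let $f$ be analytic and nonconstant, so that $r=1$. Then no positive fraction of the coefficients inherits the Picard condition. The upper limit of $\|x_k\|^{1/n}$ is $3^{3/4}/2\approx1.14$ for $k\sim n/2$, and it is 2 for $k=n$. For $f(t)=t$ the latter rate is familiar: if a function in $S_n$ has the same first $n$ moments as $t$, then its interior jumps are Newton–Cotes weights. The same rates hold when $f$ is a nonconstant right singular function of $K$, although the continuous Picard series then has only one term.

Next, let $f(t)=1+\cos2\pi t$ for $|t|\le\frac12$ and $f(t)=0$ otherwise. This is the solution of Phillips' test problem, rescaled to $[-1,1]$ and used here with a kernel (2). Now $r=\frac12$. Both methods converge with error $O(1/n)$ at every level below $\sqrt3/2\approx0.866$. At every higher level they are exponentially unbounded, also on the grids $n=2^i$.

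Finally, let $f$ be the indicator function of $(\frac12,1)$, so that again $r=\frac12$. If 4 divides $n$, then $x_o=f$. Over all $n$, however, $\limsup\|x_o\|^{1/n}=3^{3/4}/2$. So the upper limit in Theorem 5.3 cannot be replaced by a limit, and the two alternatives in Assumption 5.1 cannot both be dropped.

In all three cases the exponential growth occurs at singular values of size $n^{-cn}$. For large $n$ these lie below any fixed noise level, so our results do not conflict with the practice of inspecting the leading Picard coefficients. They do show that, for these kernels and $r>0$, the exact discrete solution $x_o$ cannot stand in for $f$ in an error analysis as $n\to\infty$.

## References

[1] B. Adcock, R.B. Platte & A. Shadrin, *Optimal sampling rates for approximating analytic functions from pointwise samples*, IMA J. Numer. Anal. 39 (2019), 1360–1390.

[2] D. Coppersmith & T.J. Rivlin, *The growth of polynomials bounded at equally spaced points*, SIAM J. Math. Anal. 23 (1992), 970–983.

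[3] S. Gazzola & P. Novati, *Inheritance of the discrete Picard condition in Krylov subspace methods*, BIT 56 (2016), 893–918.

[4] P.C. Hansen, *Computation of the singular value expansion*, Computing 40 (1988), 185–199.

[5] P.C. Hansen, *Truncated SVD solutions to discrete ill-posed problems with ill-determined numerical rank*, CAM Report 89-04, UCLA (1989).

[6] P.C. Hansen, *The discrete Picard condition for discrete ill-posed problems*, BIT 30 (1990), 658–672.

[7] Harish-Chandra, *Differential operators on a semisimple Lie algebra*, Amer. J. Math. 79 (1957), 87–120.

[8] A. Horning & L.N. Trefethen, *Quadrature with equispaced nodes*, preprint.

[9] C. Itzykson & J.-B. Zuber, *The planar approximation II*, J. Math. Phys. 21 (1980), 411–421.

[10] S. Kindermann, *Projection methods for ill-posed problems revisited*, Comput. Methods Appl. Math. 16 (2016), 257–276.

[11] A.B.J. Kuijlaars & W. Van Assche, *The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients*, J. Approx. Theory 99 (1999), 167–197.

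[12] R.B. Platte & T.A. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal. 43 (2005), 750–766.

[13] R.B. Platte, L.N. Trefethen & A.B.J. Kuijlaars, *Impossibility of fast stable approximation of analytic functions from equispaced samples*, SIAM Review 53 (2011), 308–318.

[14] E.A. Rakhmanov, *Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable*, Sb. Math. 187 (1996), 1213–1228.

[15] E.A. Rakhmanov, *Bounds for polynomials with a unit discrete norm*, Ann. of Math. 165 (2007), 55–88.

[16] R.A. Renaut, M. Horst, Y. Wang, D. Cochran & J. Hansen, *Efficient estimation of regularization parameters via downsampling and the singular value expansion*, BIT 57 (2017), 499–529.

[17] G. Schmeisser & F. Stenger, *Sinc approximation with a Gaussian multiplier*, Sampl. Theory Signal Image Process. 6 (2007), 199–221.

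[18] T.I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl. 30 (1980), 535–547.

[19] R.D. Spies & K.G. Temperini, *Arbitrary divergence speed of the least-squares method in infinite-dimensional inverse ill-posed problems*, Inverse Problems 22 (2006), 611–626.

[20] J.L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, Amer. Math. Soc. (1935).

[21] D. Yarotsky, *Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes*, J. Approx. Theory 166 (2013), 163–175.
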